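\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathrsfs}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{dfntn}[thrm]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\intr}{int}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\xdif}{\,\mathrm{d}}

\title{Continuous-Time Limits of Risk-Averse Control Problems for Diffusion Processes}
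\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time control of a diffusion under nested coherent risk measures, as the time step $h^2$ tends to zero. The data and the derivative of the volatility are bounded and Lipschitz. The one-step risk measures dominate the mean and are uniformly bounded in $L^2$, but no scaling is prescribed for them. For systems in which some positive amount of the noise can be hedged in every direction, we determine all limits of the optimal value functions. They are indexed by convex sets of perturbations of the drift, the covariance, and the L\'evy area of the noise, and they solve constrained Hamilton--Jacobi--Bellman equations with a second-order risk term. In particular, the Average Value at Risk at a fixed level yields a limit, which the Euler scheme in general misses. For $g$-evaluations with driver $\kappa g$, where $g$ is sublinear and positive off the origin, piecewise-constant controls are asymptotically optimal for all such systems if and only if $\kappa h\to0$. If the volatility does not depend on the state, we prove an error bound of order $(1+\kappa)h$, with or without hedging; this order cannot be improved for $1\le\kappa\le1/h$.
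\end{abstract}

\section{Introduction}
\label{s:intro}
Coherent measures of risk go back to Artzner \emph{et al.} \cite{ADEH}; Ruszczy\'nski and Shapiro \cite{RS} developed their duality theory for use in optimization. In discrete time, time-consistent measures are built by nesting one-step measures, and Ruszczy\'nski \cite{R} showed that Markov control problems with such objectives can be solved by dynamic programming. In continuous time, Coquet, Hu, M\'emin, and Peng \cite{CHMP} proved that, under a domination condition, time-consistent evaluations in a Brownian filtration are \emph{$g$-evaluations}, that is, solutions of backward stochastic differential equations (BSDE); see also Barrieu and El Karoui \cite{BE}. Stadje \cite{St} linked the two theories. He observed that nesting a fixed one-step measure typically makes the risk explode as the time step shrinks, and he found a scaling under which a $g$-evaluation appears in the limit. Other limits of scaled measures were obtained by Pichler and Schlotter \cite{PS} and, recently, by Fuhrmann, Kupper, and Nendel \cite{FKN}.

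For controlled diffusions, Ruszczy\'nski and Yao \cite{RY} fixed a coherent $g$-evaluation and compared the optimal value with the value attainable by controls held constant on intervals of length $h^2$. Adapting the method of Krylov \cite{Kr99}, they stated an error bound of order $h^{1/3}$.\footnote{The proof in \cite{RY} bounds the $L^2$ distance between a one-step density and the constant $1$ by a multiple of $h^2$, while its true order is $h$. We do not use that result.} In the risk-neutral case, Jakobsen, Picarelli, and Reisinger \cite{JPR} improved Krylov's order to $h^{1/2}$.

In that regime, the one-step measure tends to the expected value. In discrete-time models, however, it is usually chosen once, for example as the Average Value at Risk at a given level, and this amounts to risk aversion of order $1/h$. A controller who influences the exposure to the noise may then cancel the exploding term, and what remains is of second order. Such effects are known in particular models. Kohn and Serfaty \cite{KS} obtained motion by curvature from a worst-case game, and Gobet, Pimentel, and Warin \cite{GPW} derived a fully nonlinear equation from an asymmetric hedging criterion. Cohen and Dolinsky \cite{CD}, whose work is closest to ours, showed that exponential hedging in the Bachelier model, with risk aversion proportional to the number of trading dates, turns into a volatility control problem. We are not aware of a corresponding theory for general controlled diffusions and general coherent measures.

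The contribution of this paper is a classification of the continuous-time limits of risk-averse dynamic programming. We admit degenerate diffusions, whose data and volatility derivative are bounded and Lipschitz, and any sequence of coherent one-step measures that dominate the mean and are uniformly bounded in $L^2$. The controller must be able to hedge a positive, arbitrarily small, amount of the noise; an example shows that this cannot be omitted. With each one-step measure we associate a convex set of perturbations of the drift, the covariance, and the L\'evy area of the noise. The optimal values converge for all systems if and only if these sets converge, and we describe the sets that occur in the limit and the equations they define. The equation of \cite{RY} is the case of bounded perturbations of the drift alone. For a fixed one-step measure, the limit generally involves second derivatives and Lie brackets of the diffusion vector fields, and the Euler scheme converges to a different function.

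This also determines how often a risk-averse controller has to act. For a sublinear driver that is positive off the origin and is multiplied by $\kappa$, the error of piecewise-constant controls vanishes for all systems of our class exactly when $\kappa h\to0$. If the volatility does not depend on the state, the error is at most $N(1+\kappa)h$, with $N$ independent of $\kappa$ and with no need for hedging. We do not obtain a rate in the general limit theorem, and for $\kappa h\to\infty$ we only bound the error from below.

In \S\ref{s:foundations}, we introduce one-step risk measures and their characteristic sets. In \S\ref{s:problem}, we formulate the control problem and the limiting equation, for which \S\ref{s:comparison} provides a comparison principle. The classification is proved in \S\ref{s:limits}, by the method of Barles and Souganidis \cite{BS}. In \S\ref{s:critical}, we apply it to fixed risk measures and to growing risk aversion. The error bound is derived in \S\ref{s:accuracy}.

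\section{Foundations}
\label{s:foundations}
\subsection{One-Step Risk Measures and Their Characteristic Sets}
Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration $\{\Fc_t\}$. We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the norm in $L^2$, and $\Eb_t[\,\cdot\,]=\Eb[\,\cdot\,|\,\Fc_t]$;
\item $\Bb$ is the closed unit ball, $\Id$ is the identity matrix, and $\langle M,M'\rangle=\sum_{i,j}M_{ij}M'_{ij}$;
\item $J$ is the matrix with entries $J_{ij}=\int_0^1W^i_s\xdif W^j_s$; thus $\Id+J+J^\top=W_1W_1^\top$, and the antisymmetric part of $J$ is the L\'evy area;
\item $C_{\rm b}^\infty$ is the space of smooth functions that are bounded together with all derivatives;
\item $N$ is a constant that may change from line to line.
\end{itemize}

\begin{dfntn}
A \emph{one-step risk measure} is a functional $\varrho[\zeta]=\max_{\varGamma\in\Ac}\Eb[\varGamma\zeta]$ on $L^2(\Fc_1)$, where $\Ac$ is a closed, convex, and bounded set of probability densities in $L^2(\Fc_1)$ which contains the constant $1$.
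\end{dfntn}
These are the real-valued coherent measures on $L^2(\Fc_1)$ that dominate the expected value \cite{RS}. They are monotone and sublinear, and they commute with the addition of constants. We apply them on intervals of length $h^2$, after Brownian scaling.

\begin{assumption}
\label{a:risk}
The numbers $h_k\in(0,1]$ tend to zero, and $\varrho_k$ are one-step risk measures whose sets $\Ac_k$ satisfy $\|\varGamma\|\le K$ for all $\varGamma\in\Ac_k$ and all $k$.
\end{assumption}
In particular, $|\varrho_k[\zeta]-\varrho_k[\zeta']|\le K\|\zeta-\zeta'\|$.

\begin{dfntn}
The \emph{characteristic set} of $(\varrho_k,h_k)$ is
\[
\Cc_k=\Big\{\big(h_k^{-1}\Eb[\varGamma W_1],\ \Eb[\varGamma J]\big):\varGamma\in\Ac_k\Big\}\subset\Rb^d\times\Rb^{d\times d}.
\]
\end{dfntn}
This set is compact and convex, contains the origin, and has the support function
\begin{equation}
\label{Hk}
H_k(z,M)=\varrho_k\big[h_k^{-1}z\cdot W_1+\langle M,J\rangle\big].
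\end{equation}

Convergence of sets is understood in the sense of Painlev\'e and Kuratowski. Functions $f_k$ \emph{epi-converge} to $f$ if $\liminf f_k(y_k)\ge f(y)$ whenever $y_k\to y$, and for every $y$ we have $f_k(y_k)\to f(y)$ along some sequence $y_k\to y$. We need three facts from \cite[Theorem 4.18, Corollary 11.35, Theorem 7.17]{RW}. A sequence of closed sets with a common point has a convergent subsequence. Nonempty closed convex sets converge if and only if their support functions epi-converge. Epi-convergent convex functions converge uniformly on compact subsets of the interior of the domain of the limit.

Let $\mathscr C$ be the class of closed convex sets $\Cc\subset\Rb^d\times\Rb^{d\times d}$ that contain the origin and satisfy, with some $\epsilon>0$,
\begin{equation}
\label{class}
|\varTheta|\le1/\epsilon,\qquad \Id+\varTheta+\varTheta^\top\succeq\epsilon\,\Id,\qquad\text{for all }(\gamma,\varTheta)\in\Cc.
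\end{equation}
No bound is imposed on $\gamma$.

\begin{prpstn}
\label{p:sets}
Under Assumption \ref{a:risk}, a subsequence of $\{\Cc_k\}$ converges, and every such limit belongs to $\mathscr C$. Conversely, for every $\Cc\in\mathscr C$ and every sequence $h_k\to0$, measures $\varrho_k$ exist that satisfy Assumption \ref{a:risk} and for which $\Cc_k\to\Cc$.
\end{prpstn}
\begin{proof}
For the first part, only \eqref{class} has to be verified. If $\varTheta=\Eb[\varGamma J]$ with $\varGamma\in\Ac_k$, then $|\varTheta|\le K\|J\|$. For a unit vector $e$ and $\delta=1/(4K^2)$, the event $\{|e\cdot W_1|\le\delta\}$ has probability at most $K\sqrt\delta=1/2$ under the density $\varGamma$. Hence
$e^\top(\Id+\varTheta+\varTheta^\top)e=\Eb[\varGamma(e\cdot W_1)^2]\ge\delta^2/2$.

For the converse, let $\mathcal M$ be the convex set of the pairs $(\Eb[\varGamma W_1],\Eb[\varGamma J])$, where $\varGamma$ is any bounded density. Its closure contains the support of the law of $(W_1,J)$. A smooth path can have any end point and any area, and so, by the support theorem (see \cite{FV}), this support is $\{(w,\varTheta):\Id+\varTheta+\varTheta^\top=ww^\top\}$. Its convex hull is $\{(w,\varTheta):\Id+\varTheta+\varTheta^\top\succeq ww^\top\}$, and $\mathcal M$ contains the interior of this hull. Let $S$ be the closure of the projection of $\Cc$ on $\Rb^{d\times d}$. By \eqref{class}, for a small $\delta>0$ the compact set $\delta\Bb\times S$ lies in that interior, and thus in the convex hull of finitely many points of $\mathcal M$. Let $\mathcal P$ be the convex hull of the corresponding densities and of the constant $1$. We set
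\[
\Ac_k=\big\{\varGamma\in\mathcal P:(h_k^{-1}\Eb[\varGamma W_1],\Eb[\varGamma J])\in\Cc\big\}.
\]
Then $\Cc\cap\{|\gamma|\le\delta/h_k\}\subset\Cc_k\subset\Cc$, and therefore $\Cc_k\to\Cc$.
\end{proof}

\subsection{$g$-Evaluations}
\label{s:g}
Let $g:\Rb^d\to\Rb$ be convex and positively homogeneous, with $0\le g(z)\le|z|$. We call $g$ \emph{definite} if $g(z)\ge r|z|$ for some $r>0$. For a \emph{risk aversion} $\kappa\ge0$ and $\xi\in L^2(\Fc_s)$, we set $\rho^\kappa_{t,s}[\xi]=Y_t$, where $(Y,Z)$ solves the BSDE
\[
-\xdif Y_\tau=\kappa g(Z_\tau)\xdif\tau-Z_\tau\cdot\xdif W_\tau,\qquad Y_s=\xi.
\]
These evaluations are time-consistent and conditionally coherent, and
\begin{equation}
\label{dual}
\rho^\kappa_{t,s}[\xi]=\operatorname*{ess\,sup}_{\gamma}\Eb_t[\varGamma^\gamma\xi],\qquad
\varGamma^\gamma=\exp\Big(\int_t^s\gamma_\tau\cdot\xdif W_\tau-\frac12\int_t^s|\gamma_\tau|^2\xdif\tau\Big),
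\end{equation}
where $\gamma$ runs over predictable processes with values in $\kappa\,\partial g(0)$; see \cite{BE}. For $s=t+h^2$, we have $\Eb_t[(\varGamma^\gamma)^2]\le e^{\kappa^2h^2}$ and $\Eb_t[\varGamma^\gamma\log\varGamma^\gamma]\le\kappa^2h^2/2$. The Cauchy--Schwarz and the entropy inequalities give, for every $\beta>0$,
\begin{equation}
\label{entropy}
\rho^\kappa_{t,t+h^2}[\xi]\le e^{\kappa^2h^2/2}\big(\Eb_t[\xi^2]\big)^{1/2},\qquad
\rho^\kappa_{t,t+h^2}[\xi]\le\frac1\beta\log\Eb_t\big[e^{\beta\xi}\big]+\frac{\kappa^2h^2}{2\beta}.
\end{equation}
We write $\varrho^\lambda=\rho^\lambda_{0,1}$. This is a one-step risk measure, and Brownian scaling transforms $\rho^\kappa_{t,t+h^2}$ into $\varrho^{\kappa h}$.

\section{The Risk-Averse Control Problem}
\label{s:problem}
\subsection{Problem Formulation}
A control is a progressively measurable process $(u,\pi)$ with values in $U\times\varPi$. The state in $\Rb^n$ and the cost are given by
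\begin{gather}
\xdif X_s=b(X_s,u_s)\xdif s+\sigma(X_s,u_s)\xdif W_s,\qquad X_t=x,\label{sde}\\
\xi_{t,T}=\int_t^Tc(X_s,u_s)\xdif s-\int_t^T\pi_s\cdot\xdif W_s+\varPsi(X_T).\label{cost}
\end{gather}
The component $\pi$ is a \emph{hedge}: a position in fair insurance against the noise. For $\varPi=\{0\}$ we obtain the autonomous case of the model of \cite{RY}.

\begin{assumption}
\label{a:system}
The set $U$ is a compact metric space, and $\varPi\subset K\Bb$ is closed, convex, and contains the origin. The functions $b$, $\sigma$, $D_x\sigma$, $c$, and $\varPsi$ are continuous, bounded by $K$, and Lipschitz in $x$ with constant $K$.
\end{assumption}
By a \emph{system} we mean any data satisfying this assumption, with any $n$ and $K$. All values below depend on $t$ only through $T-t$, and so we admit all $t\le T$.

In the discrete-time problem, controls are changed only on the grid $\Tb_h=\{T-ih^2:i=0,1,\dots\}$. After scaling, one step with the control value $a\in U$ is described by
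\begin{equation}
\label{step}
\xdif X_s=h^2b(X_s,a)\xdif s+h\,\sigma(X_s,a)\xdif W_s,\qquad X_0=x,\quad s\in[0,1].
\end{equation}
With $h=h_k$, the dynamic programming operator of the nested measure (cf. \cite{R}) is
\begin{equation}
\label{Tk}
[\Tc_kv](x)=\min_{a\in U,\,\pi\in\varPi}\varrho_k\Big[h^2\int_0^1c(X_s,a)\xdif s-h\,\pi\cdot W_1+v(X_1)\Big].
\end{equation}
It is monotone, commutes with the addition of constants, and maps bounded Lipschitz functions to bounded Lipschitz functions. The \emph{optimal value functions} are defined on $\Tb_{h_k}\times\Rb^n$ by
\begin{equation}
\label{DP}
V_k(T,\cdot)=\varPsi,\qquad V_k(t,\cdot)=\Tc_kV_k(t+h_k^2,\cdot).
\end{equation}
Since $0\in\varPi$ and $\varrho_k\ge\Eb$, we have $|V_k(t,x)|\le K(1+T-t)$. We say that $V_k$ \emph{converges} to $V$ if $V_k(t_k,x_k)\to V(t,x)$ whenever $t_k\in\Tb_{h_k}$ and $(t_k,x_k)\to(t,x)$ with $t<T$. This is locally uniform convergence before the terminal time.

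For $g$-evaluations, $V^\kappa(t,x)$ denotes the infimum of $\rho^\kappa_{t,T}[\xi_{t,T}]$ over all controls adapted to the increments of $W$ after $t$. For $t\in\Tb_h$, we let $V^\kappa_h(t,x)$ be the infimum over those controls that are constant between consecutive points of $\Tb_h$. The following facts are standard.

\begin{lmm}
\label{l:dp}
The function $V_h^\kappa$ satisfies \eqref{DP} with the one-step measure $\varrho^{\kappa h}$. For $t\in\Tb_h$, the values $V^\kappa_{2^{-j}h}(t,x)$ decrease to $V^\kappa(t,x)$ as $j\to\infty$.
\end{lmm}
\begin{proof}
The driver is deterministic, and so the evaluation over one step is obtained by freezing the state and the control at its beginning and applying $\varrho^{\kappa h}$. By time consistency and backward induction, the risk of a piecewise-constant control is not smaller than the solution of \eqref{DP}, with equality for measurable minimizers in \eqref{Tk}. Every control is a limit in measure of controls that are piecewise constant on the refined grids, and then the costs converge in $L^2$; see \cite[\S3.2]{KrBook}. It remains to use the continuity of $\rho^\kappa_{t,T}$ in $L^2$.
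\end{proof}

\subsection{The Limiting Hamilton--Jacobi--Bellman Equation}
Let $\sigma_1,\dots,\sigma_d$ be the columns of $\sigma(\cdot,a)$. For a smooth function $\phi$ of $x$, we define
\[
\Lb^a\phi=b\cdot D\phi+\tfrac12\tr\big(\sigma^\top D^2\phi\,\sigma\big),\qquad
\nabla^a\phi=\sigma^\top D\phi,\qquad
(\nabla^a\nabla^a\phi)_{ij}=\sigma_i\cdot D(\sigma_j\cdot D\phi).
\]
The last matrix need not be symmetric. It has the form
\begin{equation}
\label{B}
\nabla^a\nabla^a\phi=\sigma^\top D^2\phi\,\sigma+B^a(x)D\phi,
\end{equation}
where the linear map $B^a(x)$, given by $(B^ap)_{ij}=p\cdot(D\sigma_j)\sigma_i$, is bounded and Lipschitz in $x$.

Let $\Cc\in\mathscr C$ have the support function $H$. By \eqref{class}, $H$ is finite exactly on $\Kc\times\Rb^{d\times d}$, where $\Kc$ is a convex cone containing the origin. We set
\begin{gather*}
\varPhi(z,M)=\min_{\pi\in\varPi}H(z-\pi,M),\qquad \Oc=\intr(\varPi+\Kc),\\
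F^a[\phi]=c(\cdot,a)+\Lb^a\phi+\varPhi(\nabla^a\phi,\nabla^a\nabla^a\phi).
\end{gather*}
The \emph{limiting equation} is
\begin{equation}
\label{HJB}
\partial_tv+\min_{a\in U}F^a[v]=0,\qquad t<T,\quad x\in\Rb^n.
\end{equation}
It describes a game against an opponent who chooses $(\gamma,\varTheta)\in\Cc$. The opponent changes the covariance of the state to $\sigma(\Id+\varTheta+\varTheta^\top)\sigma^\top$ and adds the drift $\sigma\gamma+\sum_{i,j}\varTheta_{ij}(D\sigma_j)\sigma_i$. The antisymmetric part of $\varTheta$ thus moves the state along the Lie brackets $[\sigma_i,\sigma_j]$. For $\varPi=\{0\}$ and $\Cc=\kappa\,\partial g(0)\times\{0\}$, we recover the equation of \cite{RY}.

If $\Cc$ is unbounded, $F^a$ takes the value $+\infty$, and we need a constraint qualification.
\begin{assumption}
\label{a:cq}
The origin belongs to $\Oc$.
\end{assumption}
It holds for every $\Cc$ if $0\in\intr\varPi$, and for every $\varPi$ if $\Cc$ is bounded.

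\begin{lmm}
\label{l:Phi}
{\rm(i)} The function $\varPhi$ is convex and lower semicontinuous. It is finite exactly on $(\varPi+\Kc)\times\Rb^{d\times d}$ and locally Lipschitz on $\Oc\times\Rb^{d\times d}$. The function $\widehat\varPhi(z,M)=\varPhi(z,M)+\frac12\tr M$ satisfies
\begin{equation}
\label{elliptic}
\widehat\varPhi(z,M+E-R)\le\widehat\varPhi(z,M)+N|E|\quad\text{for all $E$ and all symmetric $R\succeq0$}.
\end{equation}
{\rm(ii)} If $\Cc_k\to\Cc$, then $\varPhi_k(z,M)=\min_{\pi\in\varPi}H_k(z-\pi,M)$ epi-converges to $\varPhi$, and the convergence is locally uniform on $\Oc\times\Rb^{d\times d}$.
\end{lmm}
\begin{proof}
The first claims hold because $\varPi$ is compact and convex. Inequality \eqref{elliptic} follows from \eqref{class}, since $\langle\varTheta+\frac12\Id,R\rangle=\frac12\langle\Id+\varTheta+\varTheta^\top,R\rangle\ge0$. In (ii), $H_k$ epi-converges to $H$. The lower inequality for $\varPhi_k$ is obtained by selecting a convergent subsequence of the minimizers $\pi_k$. A recovery sequence for $\varPhi$ is obtained by adding the minimizer $(\pi,0)$ to a recovery sequence for $H$ at $(z-\pi,M)$.
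\end{proof}

As in stochastic target problems \cite{ST,BET}, the terminal value $\varPsi$ need not be attained continuously. The next definition takes this into account.

\begin{dfntn}
Let $-\infty<t_0<T$, and let $\phi$ denote a smooth test function.

{\rm(i)} A bounded lower semicontinuous function $v$ on $(t_0,T)\times\Rb^n$ is a \emph{supersolution} if
\begin{equation}
\label{vT}
v(T,x):=\liminf_{t\uparrow T,\ y\to x}v(t,y)\ge\varPsi(x),\qquad x\in\Rb^n,
\end{equation}
and $\partial_t\phi+\min_aF^a[\phi]\le0$ at every local minimum of $v-\phi$ with $t<T$.

{\rm(ii)} A bounded upper semicontinuous function $w$ on $(t_0,T]\times\Rb^n$ is a \emph{subsolution} if, at every local maximum $(t,x)$ of $w-\phi$ at which $t<T$ or $w(T,x)>\varPsi(x)$, we have $\partial_t\phi+F^a[\phi]\ge0$ for all $a$ with $\nabla^a\phi\in\Oc$.

For functions defined for all $t<T$, these properties are required for every $t_0$.
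\end{dfntn}

\section{The Comparison Principle}
\label{s:comparison}
In this section, Assumptions \ref{a:system} and \ref{a:cq} hold, $w$ is a subsolution, and $v$ is a supersolution, extended to $t=T$ by \eqref{vT}. We first examine the terminal time.

\begin{lmm}
\label{l:terminal}
Let $\varphi$ be a smooth function on $\Rb^n$.

{\rm(i)} If $w(T,\cdot)-\varphi$ has a local maximum at $x$ and $w(T,x)>\varPsi(x)$, then $\nabla^a\varphi(x)\notin\Oc$ for all $a\in U$.

{\rm(ii)} If $v(T,\cdot)-\varphi$ has a local minimum at $y$, then $\nabla^a\varphi(y)\in\overline\Oc$ for some $a\in U$.
\end{lmm}
\begin{proof}
(i) We maximize $w(t,x')-\varphi(x')-|x'-x|^2-j(T-t)$ over a small closed neighborhood of $(T,x)$. As $j\to\infty$, the maximizers tend to $(T,x)$ and the values of $w$ at them tend to $w(T,x)$. The subsolution inequality therefore applies at these points. If $\nabla^a\varphi(x)\in\Oc$, it has the form $-j+O(1)\ge0$, which is impossible.

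(ii) Choose $\tau_j\downarrow0$ and $y_j\to y$ with $v(T-\tau_j,y_j)\to v(T,y)$. Over a small neighborhood of $(T,y)$, we minimize
\[
v(t,y')-\varphi(y')+|y'-y|^2+\tau_j^{-1/2}(T-t)+\tau_j^2/(T-t).
\]
Evaluating at $(T-\tau_j,y_j)$, we see that the minimum is at most $v(T,y)-\varphi(y)+o(1)$. Hence the minimizers, which have $t<T$, tend to $(T,y)$. At each of them, the supersolution inequality provides a control value $a_j$ for which $F^{a_j}$ is finite. The corresponding vector $\nabla^{a_j}\phi$ belongs to $\varPi+\Kc\subset\overline\Oc$, and we pass to a convergent subsequence of $\{a_j\}$.
\end{proof}

The function $\min_aF^a$ may be discontinuous in the gradient in an arbitrary way. We avoid any condition on it by multiplying the supersolution by $\theta<1$, a device known from problems with gradient constraints. This frees a fixed part of the hedging capacity.

\begin{thrm}
\label{t:comparison}
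We have $w\le v$ on $(t_0,T]\times\Rb^n$.
\end{thrm}
\begin{proof}
Let $r_0\Bb\subset\Oc$ with $r_0>0$, and let $\chi(x)=(1+|x|^2)^{1/2}$. Suppose $\theta\in(0,1)$, $z'\in\theta\overline\Oc$, and $|z-z'|\le(1-\theta)r_0$. Then $z$ is a convex combination of $z'/\theta$ and a point of $r_0\Bb$, with the weights $\theta$ and $1-\theta$. Therefore,
\begin{equation}
\label{slack}
z\in\Oc,\qquad \widehat\varPhi(z,M)\le\theta\,\widehat\varPhi(z'/\theta,M/\theta)+N(1-\theta)\quad\text{for all }M.
\end{equation}
Here and below, $N$ does not depend on $\theta$, $\beta$, or $\varepsilon$.

\emph{Step 1: the terminal time.} Suppose $w(T,\cdot)>v(T,\cdot)$ at some point. Then $\mu>0$ exists such that, for $\theta$ close to $1$, for small $\beta>0$, and for all $\varepsilon>0$, the maximum of
\[
w(T,x)-\theta v(T,y)-\frac{|x-y|^2}{2\varepsilon}-\beta\chi(x)
\]
exceeds $\mu$. We fix $\theta$ so that also $(1-\theta)K<\mu/2$. At a maximizer, $|x-y|^2/\varepsilon\to0$ as $\varepsilon\to0$ (see \cite[Lemma 3.1]{CIL}). Hence $w(T,x)\ge\theta\varPsi(y)+\mu>\varPsi(x)$ for small $\varepsilon$. Set $p=(x-y)/\varepsilon$. By Lemma \ref{l:terminal}(ii), $z'=\sigma(y,a)^\top p\in\theta\overline\Oc$ for some $a$. The vector $z=\sigma(x,a)^\top(p+\beta D\chi(x))$ satisfies
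\begin{equation}
\label{omega}
|z-z'|\le N\omega,\qquad\text{where}\quad\omega=\beta+|x-y|^2/\varepsilon .
\end{equation}
If $\beta$ and then $\varepsilon$ are small, \eqref{slack} gives $z\in\Oc$. This contradicts Lemma \ref{l:terminal}(i).

\emph{Step 2: earlier times.} Suppose $w>v$ at some point. We fix $\delta>0$ for which $w-v-\delta/(t-t_0)$ is positive there. For $\theta$ close to $1$ and small $\beta>0$, the maximum of $w-\theta v-\delta/(t-t_0)-\beta\chi$ exceeds $(1-\theta)\sup|v|$. By Step 1, it is not attained at $t=T$. Consequently, for small $\varepsilon$, the function
\[
w(t,x)-\theta v(s,y)-\frac{|x-y|^2+|t-s|^2}{2\varepsilon}-\frac{\delta}{t-t_0}-\beta\chi(x)
\]
has a maximizer with $t,s\in(t_0,T)$, and $|x-y|^2/\varepsilon\to0$ as $\varepsilon\to0$. Set $p=(x-y)/\varepsilon$ and $q=(t-s)/\varepsilon$. We apply the theorem on sums \cite[Theorem 3.2]{CIL} in the variables $(t,x)$ and keep the spatial blocks of its matrices. We obtain symmetric $P$ and $P'$ with
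\begin{equation}
\label{sums}
e^\top Pe-e'^\top P'e'\le3|e-e'|^2/\varepsilon,\qquad e,e'\in\Rb^n,
\end{equation}
such that
\[
\big(q-\delta(t-t_0)^{-2},\ p+\beta D\chi(x),\ P+\beta D^2\chi(x)\big)\qquad\text{and}\qquad\theta^{-1}(q,p,P')
\]
are limits of the triples $(\partial_t\phi,D\phi,D^2\phi)$ of test functions for $w$ near $(t,x)$ and for $v$ near $(s,y)$. The defining inequalities persist in these limits, by Lemma \ref{l:Phi}(i) and the compactness of $U$.

Define the bounded Lipschitz function $\tilde b$ by $\tilde b\cdot p=b\cdot p-\frac12\tr(B^ap)$. The supersolution inequality provides $a\in U$ such that
\begin{equation}
\label{super}
q+\theta c(y,a)+\tilde b(y,a)\cdot p+\theta\,\widehat\varPhi(z'/\theta,M'/\theta)\le0,
\end{equation}
where $z'=\sigma(y,a)^\top p$ and $M'=\sigma(y,a)^\top P'\sigma(y,a)+B^a(y)p$. In particular, $z'\in\theta\overline\Oc$. Let $z$ and $M$ be formed in the same way at $x$, from the same $a$ and the triple of $w$. Then \eqref{omega} holds, so that $z\in\Oc$ if $\beta$ and $\varepsilon$ are small. The subsolution inequality yields
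\begin{equation}
\label{sub}
q-\delta(T-t_0)^{-2}+c(x,a)+\tilde b(x,a)\cdot(p+\beta D\chi(x))+\widehat\varPhi(z,M)\ge0.
\end{equation}
By \eqref{sums},
\[
\sigma(x,a)^\top P\sigma(x,a)-\sigma(y,a)^\top P'\sigma(y,a)\preceq N\omega\,\Id .
\]
Thus $M=M'+E-R$ with $|E|\le N\omega$ and a symmetric $R\succeq0$. Subtracting \eqref{super} from \eqref{sub} and using \eqref{elliptic} and \eqref{slack}, we get
\[
\delta(T-t_0)^{-2}\le N\big(1-\theta+\omega+|x-y|\big).
\]
This is false if we choose, in this order, $\theta$ close to $1$, $\beta$ small, and $\varepsilon$ small.
\end{proof}

\section{Limits of the Value Functions}
\label{s:limits}
We begin with the expansion of one step.

\begin{lmm}
\label{l:expansion}
Suppose Assumptions \ref{a:risk} and \ref{a:system} are satisfied, and $\phi\in C_{\rm b}^\infty(\Rb^n)$. Then
\[
\Big|\Tc_k\phi-\phi-h_k^2\min_{a\in U}\big\{c(\cdot,a)+\Lb^a\phi+\varPhi_k(\nabla^a\phi,\nabla^a\nabla^a\phi)\big\}\Big|\le Nh_k^3,
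\]
where $N$ depends only on $K$, $n$, $d$, and the bounds on the first three derivatives of $\phi$.
\end{lmm}
\begin{proof}
Let $h=h_k$ and let $X$ solve \eqref{step}. By It\^o's formula,
\[
\phi(X_1)-\phi(x)=h^2\int_0^1\Lb^a\phi(X_s)\xdif s+h\int_0^1\nabla^a\phi(X_s)\cdot\xdif W_s .
\]
We have $\Eb|X_s-x|^4\le Nh^4$ and $\|X_s-x-h\sigma(x,a)W_s\|\le Nh^2$. The function $\nabla^a\phi$ has a bounded Lipschitz derivative, and thus
\[
\big\|\nabla^a\phi(X_s)-\nabla^a\phi(x)-h\,[\nabla^a\nabla^a\phi(x)]^\top W_s\big\|\le Nh^2 .
\]
The function $c+\Lb^a\phi$ is Lipschitz. Up to an error of $L^2$ norm $Nh^3$, the argument of $\varrho_k$ in \eqref{Tk} is therefore equal to
\[
\phi(x)+h^2\Big(c(x,a)+\Lb^a\phi(x)+h^{-1}\big(\nabla^a\phi(x)-\pi\big)\cdot W_1+\big\langle\nabla^a\nabla^a\phi(x),J\big\rangle\Big).
\]
The assertion follows from \eqref{Hk} and the Lipschitz continuity of $\varrho_k$.
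\end{proof}

\begin{thrm}
\label{t:limit}
Suppose Assumptions \ref{a:risk} and \ref{a:system} are satisfied, $\Cc_k\to\Cc$, and Assumption \ref{a:cq} holds. Then \eqref{HJB} has a smallest supersolution $V^\Cc$, and $V_k$ converges to $V^\Cc$. The function $V^\Cc$ is continuous for $t<T$, and it is the only supersolution that extends to a subsolution.
\end{thrm}
\begin{proof}
Let $\overline V(t,x)$ and $\underline V(t,x)$ be the upper and the lower limit of $V_k(t',x')$, as $k\to\infty$ and $(t',x')\to(t,x)$ with $t'\in\Tb_{h_k}$. These functions are semicontinuous and bounded on bounded time intervals.

\emph{Step 1: $\overline V$ is a subsolution.} Let $\overline V-\phi$ have a local maximum at $(t,x)$, where $t<T$ or $\overline V(T,x)>\varPsi(x)$. Without changing the first two derivatives of $\phi$ at $(t,x)$, we may assume that $\phi\in C_{\rm b}^\infty$, that $\phi$ is a large constant outside a compact set, and that the maximum is strict and global on $[t-1,T]\times\Rb^n$. Along a subsequence, the maximizers $(t_k,x_k)$ of $V_k-\phi$ over the grid points of this set tend to $(t,x)$, and $V_k(t_k,x_k)\to\overline V(t,x)$. Since $V_k(T,\cdot)=\varPsi$, we have $t_k<T$ for large $k$. By \eqref{DP} and the monotonicity of $\Tc_k$,
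\begin{equation}
\label{touch}
\phi(t_k,x_k)\le\big[\Tc_k\phi(t_k+h_k^2,\cdot)\big](x_k).
\end{equation}
Fix $a$ with $\nabla^a\phi(t,x)\in\Oc$. We apply Lemma \ref{l:expansion}, divide by $h_k^2$, and use the locally uniform convergence in Lemma \ref{l:Phi}(ii). This gives $\partial_t\phi+F^a[\phi]\ge0$ at $(t,x)$.

\emph{Step 2: $\underline V$ is a supersolution.} At a local minimum of $\underline V-\phi$ with $t<T$, the same argument gives the reverse of \eqref{touch}. Let $a_k$ attain the minimum in Lemma \ref{l:expansion}; along a subsequence, $a_k\to a$. The epi-convergence of $\varPhi_k$ yields $\partial_t\phi+F^a[\phi]\le0$.

To verify \eqref{vT}, take $\phi\in C_{\rm b}^\infty(\Rb^n)$ with $\varPsi-\epsilon\le\phi\le\varPsi$. As $\varrho_k\ge\Eb$, It\^o's formula gives $\Tc_k\phi\ge\phi-N_\epsilon h_k^2$. Hence $V_k(t,\cdot)\ge\varPsi-\epsilon-N_\epsilon(T-t)$ for all $k$, and \eqref{vT} follows.

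\emph{Step 3.} By Theorem \ref{t:comparison}, $\overline V$ lies below every supersolution, and $\underline V$ lies above every subsolution for $t<T$. In particular, $\overline V=\underline V$ for $t<T$. This proves all assertions.
\end{proof}

By Proposition \ref{p:sets}, $V^\Cc$ exists for every $\Cc\in\mathscr C$ and every system satisfying Assumption \ref{a:cq}. To show that these functions determine $\Cc$, we use a family of test systems. Given $(z,M)$ and $\eta>0$, choose $\zeta\in C_{\rm b}^\infty(\Rb^d;\Rb^d)$ with $\zeta(0)=z$, $\partial_i\zeta_j(0)=M_{ij}$, and $|\zeta-z|\le\eta/2$. The \emph{test system} has the state $x=(x',y)\in\Rb^d\times\Rb$, a single control value $a$, and the data
\begin{equation}
\label{test}
\xdif X'_s=\xdif W_s,\qquad\xdif Y_s=\zeta(X'_s)\cdot\xdif W_s,\qquad c=0,\qquad\varPsi=\tanh y,\qquad\varPi=\eta\Bb .
\end{equation}

\begin{lmm}
\label{l:test}
If $\Cc\in\mathscr C$ and $H(z,M)<\infty$, then for the system \eqref{test},
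\[
\lim_{t\uparrow T}\frac{V^\Cc(t,0)}{T-t}=\varPhi(z,M).
\]
\end{lmm}
\begin{proof}
We have $\nabla^a\varPsi=\zeta(x')\tanh'y$. This vector lies within $\eta/2$ of the segment $[0,z]\subset\Kc$, and thus in a compact subset of $\Oc$. Hence $f=F^a[\varPsi]$ is bounded and Lipschitz. At the origin, $\Lb^a\varPsi=0$, $\nabla^a\varPsi=z$, and $\nabla^a\nabla^a\varPsi=M$, so that $f(0)=\varPhi(z,M)$. Choose $f_\epsilon\in C_{\rm b}^\infty$ with $|f_\epsilon-f|\le\epsilon$, and set $v^\pm=\varPsi+(T-t)(f_\epsilon\pm2\epsilon)$. Uniformly in $x$,
\[
\partial_tv^\pm+F^a[v^\pm]=f-f_\epsilon\mp2\epsilon+O(T-t)\quad\text{as }t\uparrow T.
\]
In view of \eqref{elliptic}, $v^+$ is a supersolution and $v^-$ is a subsolution, if $t_0$ is close to $T$. Theorems \ref{t:comparison} and \ref{t:limit} give $v^-\le V^\Cc\le v^+$ on $(t_0,T)\times\Rb^n$, and $\epsilon$ is arbitrary.
\end{proof}

We can now complete the classification.

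\begin{thrm}
\label{t:classification}
Suppose Assumption \ref{a:risk} is satisfied. The functions $V_k$ converge for every system with $0\in\intr\varPi$ if and only if the sets $\Cc_k$ converge. The limits that occur are exactly the functions $V^\Cc$ with $\Cc\in\mathscr C$, and any two different sets of this class give different functions for some such system.
\end{thrm}
\begin{proof}
We prove the last assertion first. Let $\Cc,\Cc'\in\mathscr C$ and $(\gamma,\varTheta)\in\Cc'\setminus\Cc$. By separation, we can find $(z,M)$ and $\eta>0$ such that
\begin{equation}
\label{separation}
H(z,M)<\gamma\cdot z+\langle\varTheta,M\rangle-\eta|\gamma|.
\end{equation}
Consider the system \eqref{test}, and let $\Cc''\in\mathscr C$ be the segment joining the origin to $(\gamma,\varTheta)$. Since $\Cc''\subset\Cc'$, every supersolution for $\Cc'$ is one for $\Cc''$, and so $V^{\Cc'}\ge V^{\Cc''}$. By Lemma \ref{l:test}, the limit of $V^\Cc(t,0)/(T-t)$ is at most the left side of \eqref{separation}, and the limit of $V^{\Cc''}(t,0)/(T-t)$ is at least its right side. Thus $V^\Cc(t,0)<V^{\Cc'}(t,0)$ for $t$ close to $T$.

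If the sets $\Cc_k$ do not converge, two of their subsequences have different limits. By Theorem \ref{t:limit} and what we have just shown, $V_k$ then fails to converge for some test system. The remaining assertions are contained in Theorem \ref{t:limit} and Proposition \ref{p:sets}.
\end{proof}

\section{Fixed Risk Measures and the Critical Time Step}
\label{s:critical}
\subsection{One-Step Measures without Scaling}

\begin{crllr}
\label{c:fixed}
Suppose Assumptions \ref{a:risk} and \ref{a:system} are satisfied and $0\in\intr\varPi$. Let $\varrho$ be a one-step risk measure with $\varrho[z\cdot W_1]>0$ for all $z\ne0$, and let $\varrho_k=\varrho$ or, more generally, $\varrho_k\to\varrho$ pointwise. Then $V_k$ converges to the smallest supersolution of
\begin{equation}
\label{HJB-fixed}
\partial_tv+\min_{a\in U:\ \nabla^av\in\varPi}\Big\{c(\cdot,a)+\Lb^av+G(\nabla^a\nabla^av)\Big\}=0,
\end{equation}
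where the minimum over the empty set is $+\infty$, and
\begin{equation}
\label{G}
G(M)=\min_{z\in\Rb^d}\varrho\big[z\cdot W_1+\langle M,J\rangle\big].
\end{equation}
If $\varrho$ is law invariant, then $G(M)=\varrho[\langle M,J\rangle]$.
\end{crllr}
\begin{proof}
The functions $s_k(z,M)=\varrho_k[z\cdot W_1+\langle M,J\rangle]$ are uniformly Lipschitz and converge locally uniformly to the function $s$ defined in the same way by $\varrho$. For some $r>0$ and all large $k$, we thus have $s_k(z,M)\ge r|z|-N|M|$; in particular, the minimum in \eqref{G} is attained at some $z^*$. Recall that $H_k(z,M)=s_k(z/h_k,M)$, and let $(z_k,M_k)\to(z,M)$. If $z\ne0$, then $H_k(z_k,M_k)\to\infty$. If $z=0$, then $\liminf H_k(z_k,M_k)\ge G(M)$, and $H_k(h_kz^*,M)\to G(M)$. Hence $H_k$ epi-converges to the function equal to $G(M)$ for $z=0$ and to $+\infty$ otherwise, and Theorem \ref{t:limit} applies.

If $\varrho$ is law invariant, the symmetry $W\mapsto-W$ shows that the convex function $s(\cdot,M)$ is even. Its minimum is then attained at $0$.
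\end{proof}

For example, the Average Value at Risk at level $\alpha\in(0,1)$ is defined by the densities $\varGamma\le1/\alpha$, and it has $G(M)>0$ for all $M\ne0$. If $d=1$, then
\[
G(M)=\tfrac12(\overline s-1)M^++\tfrac12(1-\underline s)M^-,
\]
where $\overline s$ and $\underline s$ are the means of $W_1^2$ over its upper and its lower tail of probability $\alpha$. Thus the limit is, in general, not the worst case, which would not depend on $\alpha$. The controller hedges fully and, for a volatility independent of $x$, acts as if the variance of the noise were only known to lie in $[\underline s,\overline s]$.

The \emph{Euler scheme} is obtained from \eqref{Tk} by replacing $X_1$ with $x+h^2b(x,a)+h\sigma(x,a)W_1$, and $c(X_s,a)$ with $c(x,a)$.

\begin{prpstn}
\label{p:euler}
Under the assumptions of Corollary \ref{c:fixed}, the values of the Euler scheme converge to the smallest supersolution of \eqref{HJB-fixed} with $G(\sigma^\top D^2v\,\sigma)$ in place of $G(\nabla^a\nabla^av)$. Unless $G\equiv0$, the two limits differ for some system.
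\end{prpstn}
\begin{proof}
For a symmetric matrix $S$, we have $\frac12W_1^\top SW_1=\frac12\tr S+\langle S,J\rangle$. By Taylor's formula, Lemma \ref{l:expansion} holds for the Euler scheme with $B^a=0$ in \eqref{B}. The proofs of Theorems \ref{t:comparison} and \ref{t:limit} remain valid with this choice. Now let $G(M)>0$, and consider the system \eqref{test} with $z=0$. At the origin, $\sigma^\top D^2\varPsi\,\sigma=0$. The proof of Lemma \ref{l:test} thus gives the limit $G(0)=0$ for the Euler scheme, and $G(M)$ for the sampled diffusion.
\end{proof}

\subsection{Growing Risk Aversion}
We return to $g$-evaluations and let the risk aversion vary with the time step. We denote by $G_\lambda$ the function \eqref{G} for $\varrho=\varrho^\lambda$.

\begin{thrm}
\label{t:threshold}
Suppose $g$ is definite, $0\in\intr\varPi$, and $h_k\to0$.

{\rm(i)} If $\kappa_kh_k\to0$, then $V^{\kappa_k}_{h_k}-V^{\kappa_k}$ converges to zero for every system.

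{\rm(ii)} If $\kappa_kh_k\to\lambda\in(0,\infty)$, then for every system $V^{\kappa_k}_{h_k}$ and $V^{\kappa_k}$ converge to the smallest supersolutions of \eqref{HJB-fixed} with $G=G_\lambda$ and with $G=0$, respectively. Moreover, $G_\lambda(M)>0$ for $M\ne0$.

{\rm(iii)} There are a system with constant $\sigma$ and numbers $\nu,h_0>0$ such that
\[
V_h^\kappa(t,0)-V^\kappa(t,0)\ge\nu\min(\kappa h,1)\quad\text{for all }\kappa\ge1,\ h\le h_0,\ t\in\Tb_h\cap[0,T/2].
\]
In particular, the condition in {\rm(i)} is necessary.
\end{thrm}
\begin{proof}
\emph{Step 1.} Let $\varrho_k=\varrho^{\kappa_kh_k}$, with $\kappa_kh_k$ bounded. Assumption \ref{a:risk} holds by \eqref{entropy}, and $H_k(z,0)=\kappa_kg(z)$. The densities in \eqref{dual} satisfy $\|\varGamma-1\|\le N\kappa_kh_k$, and $\Eb[J]=0$. Therefore,
\[
|H_k(z,M)-\kappa_kg(z)|\le N\kappa_kh_k|M|.
\]
Suppose $\kappa_kh_k\to0$ and $\kappa_k\to\kappa\in[0,\infty]$. It follows that $\Cc_k$ converges to $\kappa\,\partial g(0)\times\{0\}$ if $\kappa<\infty$, and to $\Rb^d\times\{0\}$ if $\kappa=\infty$. We call this set $\Cc(\kappa)$.

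\emph{Step 2.} Let $\kappa_k\to\kappa\in[0,\infty]$ be arbitrary, and let grid points $(t_k,x_k)$ tend to $(t,x)$ with $t<T$. By Lemma \ref{l:dp}, we can choose $h_k'=2^{-j_k}h_k$ so that $\kappa_kh_k'\to0$ and $V^{\kappa_k}_{h_k'}(t_k,x_k)-V^{\kappa_k}(t_k,x_k)\to0$. Step 1 and Theorem \ref{t:limit}, applied with $h_k'$, show that $V^{\kappa_k}$ converges to $V^{\Cc(\kappa)}$. If $\kappa_kh_k\to0$, so does $V^{\kappa_k}_{h_k}$. Passing to subsequences, we obtain (i).

In (ii), $\kappa=\infty$, and $\Cc(\infty)$ corresponds to $G=0$. Solutions of BSDE depend continuously on the driver, and so $\varrho^{\kappa_kh_k}\to\varrho^\lambda$ pointwise. As $\varrho^\lambda[z\cdot W_1]=\lambda g(z)$, Corollary \ref{c:fixed} applies. Finally, $\varrho^\lambda[\zeta]-\Eb[\zeta]=\lambda\Eb\int_0^1g(Z_s)\xdif s$ is positive unless $\zeta$ is constant. Hence $G_\lambda(M)>0$ for $M\ne0$.

\emph{Step 3.} Let $\eta\Bb\subset\varPi$ with $\eta>0$, and take $n=1$, $\xdif X_s=\xdif W^1_s$, $c=0$, and $\varPsi(x)=-\eta\cos x$. Let $e_1$ be the first unit vector. The hedge $\pi_s=\eta e^{-(T-s)/2}\sin(X_s)\,e_1$ makes the cost constant, and
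\begin{equation}
\label{cont-value}
V^\kappa(t,0)\le-\eta e^{-(T-t)/2}.
\end{equation}
Set $\epsilon=r\min(\kappa h,1)$, where $g(z)\ge r|z|$. In \eqref{dual}, we use the process equal to $\epsilon h^{-1}\operatorname{sign}(W^1_s-W^1_{t'})\,e_1$ on each step $(t',t'+h^2]$. Under the resulting measure $Q$, the increments of $W$ over the steps are independent, identically distributed, and symmetric. The gain of every piecewise-constant hedge thus has mean zero.

On one step, after scaling, $|W^1|$ is under $Q$ a reflected Brownian motion with drift $\epsilon$, which dominates the one without drift. By It\^o's formula,
\[
\Eb^Q\big[(W_1^1)^2\big]=1+2\epsilon\,\Eb^Q\!\int_0^1|W^1_s|\xdif s\ge1+\tfrac43\sqrt{2/\pi}\,\epsilon\ge1+\epsilon .
\]
Also $\Eb^Q[(W^1_1)^4]\le N$. For small $h$, it follows that
$0<\Eb^Q\cos(hW_1^1)\le\exp\big(-\tfrac12h^2(1+\epsilon)+Nh^4\big)$. By independence and symmetry,
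\[
V^\kappa_h(t,0)\ge-\eta\,\Eb^Q\cos X_T\ge-\eta\exp\Big(-(T-t)\Big[\frac{1+\epsilon}2-Nh^2\Big]\Big).
\]
Since $\epsilon\ge rh$, comparison with \eqref{cont-value} proves (iii).
\end{proof}

Without a constraint qualification, an arbitrarily small sampling error may be amplified to order one.

\begin{prpstn}
\label{p:example}
Let $d=1$, $g(z)=|z|$, $T=1$, $h_k^2=1/k$, and $\kappa_k=h_k^{-1/2}$. There is a system with $\varPi=\{0\}$ for which $V^\kappa(0,0)=0$ for all $\kappa$, while $V^{\kappa_k}_{h_k}(0,0)\to1$.
\end{prpstn}
\begin{proof}
Let $U=[0,1]$ and $c=0$. We include the time $s$ in the state, and define the other coordinate and the final cost by
\[
\xdif X_s=\min\{(u_s-s)^2,1\}\xdif s+\tanh X_s\xdif W_s,\qquad X_0=0,\qquad\varPsi(x)=\min(x^+,1).
\]
The control $u_s=s$ gives $X\equiv0$, and so $V^\kappa(0,0)=0$.

Consider now a piecewise-constant control, and the measure $Q$ under which $\widetilde W_s=W_s-\kappa s$ is a Brownian motion; we omit the index $k$. We have $X_s=\mathcal E_s\int_0^s\mathcal E_\tau^{-1}(u_\tau-\tau)^2\xdif\tau$, where $\mathcal E$ is the stochastic exponential of $\int(\tanh X/X)\xdif W$. The last integrand lies in $(0,1]$ and $\kappa h^2\to0$. Therefore, $\sup_{s\le h^2}|\mathcal E_s-1|\to0$ in $Q$-probability. As $\int_0^{h^2}(u_0-\tau)^2\xdif\tau\ge h^6/12$, we get $Q(X_{h^2}\ge h^6/24)\to1$. After the time $h^2$, the state is positive, and It\^o's formula gives
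\[
\log\sinh X_1\ge\log X_{h^2}+(\kappa-\tfrac12)(1-h^2)+\widetilde W_1-\widetilde W_{h^2}.
\]
Thus $Q(X_1\ge1)\to1$, uniformly over the controls, and the assertion follows from \eqref{dual}.
\end{proof}

Here $\kappa_kh_k\to0$ and $\Cc_k\to\Rb\times\{0\}$. With the same $\kappa_k$ and sufficiently fine grids, the limit set is the same, but the values tend to $0$. Interlacing the two sequences shows that Assumption \ref{a:cq} cannot be omitted from Theorem \ref{t:limit}.

\section{Accuracy of the Approximation}
\label{s:accuracy}
In this section, $\sigma=\sigma(a)$ does not depend on the state. The driver $g$ is as in \S\ref{s:g} and need not be definite, and $\varPi=\{0\}$ is allowed. Constants $N$ depend only on $K$, $T$, $n$, and $d$. Until the final theorem, we assume that $\kappa\ge1$ and $\kappa h\le1$, and we set $\beta=\kappa/h$.

Let $0\le t_0<\dots<t_\ell=T$ be consecutive points of $\Tb_h$, and let $v_i=V_h^\kappa(t_i,\cdot)$. Two solutions of \eqref{sde} with the same control satisfy $|X_s-X'_s|\le e^{KT}|x-x'|$ on every path. Hence the functions $v_i$ are Lipschitz with the constant $L=K(1+T)e^{KT}$, which does not depend on $\kappa$.

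As in \cite{ST}, we adjoin the risk as a coordinate $y$ and treat its volatility $e$ as a control. We write $\mathbf x=(x,y)$ and $\hat v_i(\mathbf x)=v_i(x)-y$. For $\bar x\in\Rb^n$ and $\alpha=(a,\pi,e)\in U\times\varPi\times KL\Bb$, we define
\[
m(\bar x,\alpha)=\begin{pmatrix}b(\bar x,a)\\-c(\bar x,a)-\kappa g(e-\pi)\end{pmatrix},\qquad
\varsigma(\alpha)=\begin{pmatrix}\sigma(a)\\e^\top\end{pmatrix},\qquad A(\alpha)=\varsigma(\alpha)\varsigma(\alpha)^\top .
\]
Let $\Dc(\bar x)$ be the convex hull of the pairs $(m(\bar x,\alpha),A(\alpha))$. It is a compact subset of a space of dimension $q=(n+1)(n+4)/2$.

We mollify $v_i$ on the exponential scale, using a Gaussian kernel with variable mean and covariance. Fix $N_0$ such that $(q+1)A(\alpha)\preceq(N_0-1)\Id$ for all $\alpha$. For $0\preceq A\preceq(N_0-1)h^2\Id$, we set
\begin{equation}
\label{wi}
w_i(x;m,A)=\frac1\beta\log\Eb\exp\Big(\beta\hat v_i\big((x,0)-m+R\big)\Big),\qquad R\sim\mathcal N(0,N_0h^2\Id-A).
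\end{equation}
The pair $(m,A)$ will record the drift and the covariance that a continuous-time control has used and that discrete steps have not yet reproduced.

The function $w_i$ is smooth, and it is Lipschitz with constant $L$ in $x$ and $L+1$ in $m$. For all $s>0$, we have $\Eb e^{s|R|}\le Ne^{Ns^2h^2}$ and $\Eb e^{-s|R|}\ge e^{-Nsh}$. Let $\widetilde\Eb$ denote the expectation under the density proportional to the exponential in \eqref{wi}. Since $\hat v_i$ is Lipschitz and $\beta=\kappa/h$, we obtain
\begin{gather}
|w_i(x;m,A)-v_i(x)|\le N(\kappa h+|m|),\label{close}\\
\widetilde\Eb|R|\le\frac1\beta\log\widetilde\Eb e^{\beta|R|}\le\frac1\beta\log\frac{\Eb e^{\beta(L+2)|R|}}{\Eb e^{-\beta(L+1)|R|}}\le N\kappa h.\label{tilt}
\end{gather}
For $(m,A)\in s\Dc(\bar x)$ with $s\le(q+1)h^2$, we have $|m|\le N\kappa h^2\le Nh$.

The first lemma removes one discrete step from the record.

\begin{lmm}
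\label{l:pay}
For all $x$, $\bar x$, $\alpha$, and $(m,A)\in qh^2\Dc(\bar x)$,
\[
w_i\big(x;\,m+h^2m(\bar x,\alpha),\,A+h^2A(\alpha)\big)\le w_{i+1}(x;m,A)+Nh^2\big(\kappa h+|x-\bar x|\big).
\]
\end{lmm}
\begin{proof}
Write $\rho=\rho^\kappa_{t_i,t_{i+1}}$ and $\varDelta=W_{t_{i+1}}-W_{t_i}$. We use the control $(a,\pi)$ for one step from a point $x'$, and freeze $b$ and $c$ at $\bar x$. By the subadditivity of $\rho$ and the first inequality in \eqref{entropy},
\[
v_i(x')\le\rho\big[\zeta-\pi\cdot\varDelta\big]+Nh^2\big(h+|x'-\bar x|\big),
\]
where $\zeta=h^2c(\bar x,a)+v_{i+1}\big(x'+h^2b(\bar x,a)+\sigma(a)\varDelta\big)$. Next,
$\rho[\zeta-\pi\cdot\varDelta]\le\rho[\zeta-e\cdot\varDelta]+h^2\kappa g(e-\pi)$. We apply the second inequality in \eqref{entropy} to $\zeta-e\cdot\varDelta$; its last term equals $\kappa h^3/2$. For all $\mathbf x'=(x',y')$, this gives
\[
\exp\Big(\beta\hat v_i(\mathbf x')-N\beta h^2\big(\kappa h+|x'-\bar x|\big)\Big)\le\Eb\exp\Big(\beta\hat v_{i+1}\big(\mathbf x'+h^2m(\bar x,\alpha)+\varsigma(\alpha)\varDelta\big)\Big).
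\]
We substitute $\mathbf x'=(x,0)-m-h^2m(\bar x,\alpha)+R$, where $R$ is centered Gaussian with covariance $N_0h^2\Id-A-h^2A(\alpha)$ and independent of $\varDelta$, and we take expectations. The right side becomes $\exp(\beta w_{i+1}(x;m,A))$. On the left side, $|x'-\bar x|\le|x-\bar x|+Nh+|R|$. Jensen's inequality for $\widetilde\Eb$ and \eqref{tilt} complete the proof.
\end{proof}

The second lemma adds an arbitrary control to the record, with no error.

\begin{lmm}
\label{l:record}
Let $(u,\pi)$ be any control, let $\bar x$ and $(m,A)\in qh^2\Dc(\bar x)$ be $\Fc_{t_i}$-measurable, and let
\[
\bar X_s=\bar x+\int_{t_i}^sb(\bar x,u_\tau)\xdif\tau+\int_{t_i}^s\sigma(u_\tau)\xdif W_\tau .
\]
Then a random pair $(m',A')\in(q+1)h^2\Dc(\bar x)$ exists such that
\[
w_i(\bar x;m,A)=\rho^\kappa_{t_i,t_{i+1}}\Big[\int_{t_i}^{t_{i+1}}\!c(\bar x,u_s)\xdif s-\int_{t_i}^{t_{i+1}}\!\pi_s\cdot\xdif W_s+w_i(\bar X_{t_{i+1}};m',A')\Big].
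\]
\end{lmm}
\begin{proof}
Starting from $(m,A)$ at the time $t_i$, we solve on every path the ordinary differential equation
\[
\frac{\mathrm d}{\mathrm ds}(m_s,A_s)=\big(m(\bar x,\alpha_s),A(\alpha_s)\big),\qquad
\alpha_s=(u_s,\pi_s,e_s),\qquad e_s=\sigma(u_s)^\top D_xw_i(\bar X_s;m_s,A_s).
\]
Its right side is locally Lipschitz in $(m_s,A_s)$, and $|e_s|\le KL$. The solution is thus adapted, stays in $(qh^2+s-t_i)\Dc(\bar x)$, and exists until $t_{i+1}$. Let $(m',A')$ be its final value. Define $Y$ by $Y_{t_i}=w_i(\bar x;m,A)$ and
\[
\xdif Y_s=-\big[c(\bar x,u_s)+\kappa g(e_s-\pi_s)\big]\xdif s+e_s\cdot\xdif W_s .
\]
The process $(\bar X,Y)$ has the drift $m(\bar x,\alpha_s)$ and the volatility $\varsigma(\alpha_s)$. The function
\[
f(\mathbf x;m,A)=\exp\big(\beta(w_i(x;m,A)-y)\big)=\Eb\exp\big(\beta\hat v_i(\mathbf x-m+R)\big)
\]
satisfies $D_mf=-D_{\mathbf x}f$ and the heat equation $D_Af=-\frac12D^2_{\mathbf x}f$. Hence the drift terms in It\^o's formula for $f(\bar X_s,Y_s;m_s,A_s)$ cancel. The stochastic term is $\beta f\,(\sigma(u_s)^\top D_xw_i-e_s)\cdot\xdif W_s=0$. Therefore, $Y_s=w_i(\bar X_s;m_s,A_s)$ for all $s$. It remains to note that $Y_s+\int_{t_i}^sc(\bar x,u_\tau)\xdif\tau-\int_{t_i}^s\pi_\tau\cdot\xdif W_\tau$ solves the BSDE with $Z=e-\pi$.
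\end{proof}

The two lemmas are joined by the rounding argument behind the Shapley--Folkman lemma \cite{Sta}, which keeps the record bounded.

\begin{thrm}
\label{t:error}
Suppose Assumption \ref{a:system} is satisfied, $\sigma$ does not depend on $x$, and $g$ is convex and positively homogeneous with $0\le g(z)\le|z|$. Then for all $\kappa\ge0$, $h\in(0,1]$, $t\in\Tb_h\cap[0,T]$, and $x\in\Rb^n$,
\[
0\le V_h^\kappa(t,x)-V^\kappa(t,x)\le N(1+\kappa)h,
\]
where $N$ depends only on $K$, $T$, $n$, and $d$.
\end{thrm}
The order cannot be improved for $1\le\kappa\le1/h$, by Theorem \ref{t:threshold}(iii). The condition on $\sigma$ cannot be omitted, by Proposition \ref{p:example}.
\begin{proof}
Only the upper bound needs a proof. If $\kappa<1$, we replace $g$ with $\kappa g$ and $\kappa$ with $1$. If $\kappa h>1$, the bound holds because both values are at most $K(1+T)$ in absolute value. We may therefore use the lemmas above, with $t_0=t$. Define
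\[
\overline w_i(x)=\max\big\{w_i(x;m,A):(m,A)\in qh^2\Dc(x)\big\}.
\]
By \eqref{close}, $|\overline w_i-v_i|\le N\kappa h$. Let $(u,\pi)$ be any control, with the trajectory $X$ starting from $x$.

\emph{Step 1.} Fix $i<\ell$, and set $\bar x=X_{t_i}$ and $S=\sup_{t_i\le s\le t_{i+1}}|X_s-\bar x|$. We apply Lemma \ref{l:record} to a measurably selected maximizer in $\overline w_i(\bar x)$. By Carath\'eodory's theorem, on every path the resulting pair $(m',A')$ is a combination of $q+1$ pairs $(m(\bar x,\alpha),A(\alpha))$, with nonnegative weights whose sum is $(q+1)h^2$. One of the weights is at least $h^2$. Thus, for some $\alpha$,
\[
(m',A')=(m'',A'')+h^2\big(m(\bar x,\alpha),A(\alpha)\big),\qquad(m'',A'')\in qh^2\Dc(\bar x).
\]
We apply Lemma \ref{l:pay} at the point $\bar X_{t_{i+1}}$, which satisfies $|\bar X_{t_{i+1}}-X_{t_{i+1}}|\le Nh^2S$. Replacing $\bar x$ with $X_{t_{i+1}}$ in the pairs that form $(m'',A'')$ changes $m''$ by at most $Nh^2S$ and leaves $A''$ unchanged. The Lipschitz continuity of $w_{i+1}$ in $x$ and $m$ then yields
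\[
w_i(\bar X_{t_{i+1}};m',A')\le\overline w_{i+1}(X_{t_{i+1}})+Nh^2(\kappa h+S).
\]

\emph{Step 2.} We insert this in Lemma \ref{l:record} and replace $c(\bar x,u_s)$ with $c(X_s,u_s)$, at a cost of at most $Nh^2S$. By \eqref{entropy}, $\rho^\kappa_{t_i,t_{i+1}}[S]\le Nh$. Monotonicity and subadditivity give
\[
\overline w_i(X_{t_i})\le\rho^\kappa_{t_i,t_{i+1}}\Big[\int_{t_i}^{t_{i+1}}\!c(X_s,u_s)\xdif s-\int_{t_i}^{t_{i+1}}\!\pi_s\cdot\xdif W_s+\overline w_{i+1}(X_{t_{i+1}})\Big]+N\kappa h^3 .
\]

\emph{Step 3.} We iterate over the $\ell\le T/h^2$ steps, using time consistency. Since $v_0\le\overline w_0+N\kappa h$ and $\overline w_\ell\le\varPsi+N\kappa h$, we obtain
\[
V_h^\kappa(t,x)\le\rho^\kappa_{t,T}[\xi_{t,T}]+N\kappa h .
\]
Taking the infimum over all controls completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADEH}
P.~Artzner, F.~Delbaen, J.-M. Eber, and D.~Heath.
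\newblock Coherent measures of risk.
\newblock {\em Mathematical Finance}, 9:203--228, 1999.

\bibitem{BS}
G.~Barles and P.~E. Souganidis.
\newblock Convergence of approximation schemes for fully nonlinear second order equations.
\newblock {\em Asymptotic Analysis}, 4:271--283, 1991.

\bibitem{BE}
P.~Barrieu and N.~El~Karoui.
\newblock Pricing, hedging, and designing derivatives with risk measures.
\newblock In R.~Carmona, editor, {\em Indifference Pricing}. Princeton University Press, 2009.

\bibitem{BET}
B.~Bouchard, R.~Elie, and N.~Touzi.
\newblock Stochastic target problems with controlled loss.
\newblock {\em SIAM Journal on Control and Optimization}, 48:3123--3150, 2009.

\bibitem{CD}
A.~Cohen and Y.~Dolinsky.
\newblock A scaling limit for utility indifference prices in the discretised Bachelier model.
\newblock {\em Finance and Stochastics}, 26:335--358, 2022.

\bibitem{CHMP}
F.~Coquet, Y.~Hu, J.~M\'emin, and S.~Peng.
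\newblock Filtration-consistent nonlinear expectations and related $g$-expectations.
\newblock {\em Probability Theory and Related Fields}, 123:1--27, 2002.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions.
\newblock User's guide to viscosity solutions of second order partial differential equations.
\newblock {\em Bulletin of the American Mathematical Society}, 27:1--67, 1992.

\bibitem{FV}
P.~K. Friz and N.~B. Victoir.
\newblock {\em Multidimensional Stochastic Processes as Rough Paths}.
\newblock Cambridge University Press, 2010.

\bibitem{FKN}
S.~Fuhrmann, M.~Kupper, and M.~Nendel.
\newblock An optimal transport foundation for a class of dynamically consistent risk measures.
\newblock arXiv:2605.21759, 2026.

\bibitem{GPW}
E.~Gobet, I.~Pimentel, and X.~Warin.
\newblock Option valuation and hedging using an asymmetric risk function: asymptotic optimality through fully nonlinear partial differential equations.
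\newblock {\em Finance and Stochastics}, 24:633--675, 2020.

\bibitem{JPR}
E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger.
\newblock Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems.
\newblock {\em Electronic Communications in Probability}, 24(59):1--10, 2019.

\bibitem{KS}
R.~V. Kohn and S.~Serfaty.
\newblock A deterministic-control-based approach to motion by curvature.
\newblock {\em Communications on Pure and Applied Mathematics}, 59:344--407, 2006.

\bibitem{KrBook}
N.~V. Krylov.
\newblock {\em Controlled Diffusion Processes}.
\newblock Springer, 1980.

\bibitem{Kr99}
N.~V. Krylov.
\newblock Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies.
\newblock {\em Electronic Journal of Probability}, 4(2):1--19, 1999.

\bibitem{PS}
A.~Pichler and R.~Schlotter.
\newblock Martingale characterizations of risk-averse stochastic optimization problems.
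\newblock {\em Mathematical Programming}, 181:377--403, 2020.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer, 1998.

\bibitem{R}
A.~Ruszczy\'nski.
\newblock Risk-averse dynamic programming for Markov decision processes.
\newblock {\em Mathematical Programming}, 125:235--261, 2010.

\bibitem{RS}
A.~Ruszczy\'nski and A.~Shapiro.
\newblock Optimization of convex risk functions.
\newblock {\em Mathematics of Operations Research}, 31:433--452, 2006.

\bibitem{RY}
A.~Ruszczy\'nski and J.~Yao.
\newblock Discrete-time approximation of risk-averse control problems for diffusion processes.
\newblock arXiv:1508.05316, 2015.

\bibitem{ST}
H.~M. Soner and N.~Touzi.
\newblock Stochastic target problems, dynamic programming, and viscosity solutions.
\newblock {\em SIAM Journal on Control and Optimization}, 41:404--424, 2002.

\bibitem{St}
M.~Stadje.
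\newblock Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach.
\newblock {\em Insurance: Mathematics and Economics}, 47:391--404, 2010.

\bibitem{Sta}
R.~M. Starr.
\newblock Quasi-equilibria in markets with non-convex preferences.
\newblock {\em Econometrica}, 37:25--38, 1969.

\end{thebibliography}
\end{document}
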